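# A SHORT CONVERGENCE PROOF FOR THE BREGMAN SUBGRADIENT EXTRAGRADIENT METHOD FOR BILEVEL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Lotfikar, Zamani Eskandani and Kim for bilevel equilibrium problems in reflexive Banach spaces. The bifunctions are weakly continuous and convex in the second variable. On a convex set containing the iterates, they satisfy Bregman Lipschitz-type conditions and the upper one is Bregman strongly monotone; the lower one is pseudomonotone. For any Legendre function, the iterates converge in the Bregman distance and weakly. They converge strongly if the upper bifunction is also strongly monotone in norm, or the Legendre function is totally convex at the solution, or the inequalities hold on the whole space. An example shows that some such condition is needed. The proof uses one recursion, with no preliminary bound on the iterates and no two-case argument.

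*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15.

*Keywords:* Bilevel equilibrium problem, Bregman distance, subgradient extragradient method, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $f$ and $g$ be bifunctions that vanish on the diagonal. The equilibrium problem for $g$ has the solution set

$$S=Sol(C,g)=\{x\in C:\ g(x,y)\ge0,\ \forall y\in C\}.$$

The bilevel equilibrium problem (BEP) selects a point of this set:

$$\text{Find } x^*\in S \quad\text{such that}\quad f(x^*,y)\ge 0,\quad\forall y\in S.$$

The problem goes back to Chadli, Chbani and Riahi [8], and Moudafi [15] treated it by a proximal method. Quoc, Muu and Nguyen [16] carried the extragradient method over to equilibrium problems. For variational inequalities, Censor, Gibali and Reich [7] replaced the second projection of that method by a projection onto a half-space. Anh and Le Thi [1] combined these ideas to solve the BEP in Hilbert spaces. Lotfikar, Zamani Eskandani and Kim [13, Theorem 3.7] extended their result to Bregman distances in reflexive Banach spaces.

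The proof in [13] compares the iterates with an auxiliary proximal sequence and deduces that they are bounded. It then treats two cases by Maingé's lemma [14], according to whether the distance to $x^*$ eventually decreases. A similar case analysis appears in [2]. Lemmas on real sequences, such as those of Saejung and Yotkaew [17] and of [3, Lemma 3.1], can absorb the case analysis, but their applications ordinarily still begin by bounding the iterates.

In this paper we dispense with the auxiliary sequence, the preliminary bound and the two cases. Let $d_k$ be the Bregman distance between $x^*$ and the $k$-th iterate, and let $r_k\ge0$ be the residual of that iteration. We show that

$$\Big(1+\frac{\eta\beta_k}{2}\Big)d_{k+1}\le d_k-\beta_k\gamma_k,\qquad \gamma_k=\Phi(x_{k+1})+\frac{c\,r_k}{\beta_k},$$

where $\Phi$ is a fixed coercive convex function, nonnegative on $S$. Along any subsequence on which $\gamma_k$ is negative, the points $x_{k+1}$ are automatically bounded and $r_k\to0$. Their weak cluster points therefore lie in $S$. This gives $\liminf\gamma_k\ge0$, and $d_k\to0$ follows.

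Several ingredients are borrowed. The last implication is a form of Xu's lemma [18]. We recall the device of keeping the residual, divided by the step size, inside the error term from work on split fixed point problems [6, 19]. Estimate (3.3) below is [13, Lemma 3.2], and we reprove it. Approximate symmetry of Bregman distances is studied in [12], and we recall the differential inequality in Lemma 3.1(ii) from work on the engulfing property [11]. What we add is the choice of $\Phi$, which makes a prior bound unnecessary, and the observation that the hypotheses on $f$ force the approximate symmetry.

Section 2 fixes the notation and the hypotheses. Section 3 contains the algorithm and the convergence proof. Section 4 specializes the theorem to variational inequalities, and Section 5 gives the example.

## 2. Preliminaries

Let $H:X\to(-\infty,+\infty]$ be a proper, lower semicontinuous, convex Legendre function. This means that the domains of $H$ and $H^*$ have nonempty interiors and that $\partial H$ and $\partial H^*$ are single-valued on their domains. Then $H$ is Gâteaux differentiable on $U=\operatorname{int}\operatorname{dom}H$. For $x\in U$ put

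$$D(y,x)=H(y)-H(x)-\langle y-x,\nabla H(x)\rangle .$$

For $x,y\in U$ we also use the symmetrized distance

$$\rho(x,y)=D(x,y)+D(y,x)=\langle x-y,\nabla H(x)-\nabla H(y)\rangle .$$

The three point identity reads

$$D(z,y)+D(y,x)-D(z,x)=\langle z-y,\nabla H(x)-\nabla H(y)\rangle .\tag{2.1}$$

The function $H$ is *totally convex at* $x\in U$ if $\inf\{D(y,x):\|y-x\|=t\}>0$ for every $t>0$. In that case, convexity of $D(\cdot,x)$ shows that $D(u_n,x)\to0$ implies $\|u_n-x\|\to0$.

We need three standard facts.

**Lemma 2.1.** ([4, Lemma 7.3]) *For $x\in U$, the function $D(\cdot,x)$ is nonnegative, convex and lower semicontinuous. It vanishes only at $x$, and $D(y,x)\to\infty$ as $\|y\|\to\infty$.*

Consequently $D(u_n,x)\to0$ implies $u_n\rightharpoonup x$, since the sequence is bounded and $D(\cdot,x)$ vanishes at each of its weak cluster points.

**Lemma 2.2.** (cf. [9]) *Let $M\subset U$ be convex, let $\varphi:M\to\mathbb R$ be convex, and let $x\in U$. If $u$ minimizes $\varphi+D(\cdot,x)$ over $M$, then*

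$$\varphi(u)+D(u,x)+D(p,u)\le\varphi(p)+D(p,x),\quad\forall p\in M.$$

*Proof.* Compare $u$ with $u+t(p-u)$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. This gives $\varphi(p)-\varphi(u)\ge\langle p-u,\nabla H(x)-\nabla H(u)\rangle$. Now apply (2.1). □

**Lemma 2.3.** (Fan [10]) *Let $M$ be a nonempty convex subset of a Hausdorff topological vector space, and let $F(y)\subset M$ be compact for each $y\in M$. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iF(y_i)$ for all $y_1,\dots,y_n\in M$, then $\bigcap_{y\in M}F(y)\ne\emptyset$.*

Fix a convex set $E$ with $C\subset E\subset U$. Let $f,g:E\times E\to\mathbb R$ vanish on the diagonal and be convex in the second variable. Assume that both are *weakly continuous on $C\times C$*, that is, continuous along weakly convergent sequences of pairs in $C\times C$.

**Assumptions on $g$:**

- $(g_1)$ $S\neq\emptyset$, and $g$ is pseudomonotone on $C$: for $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$. Every monotone bifunction has the latter property.
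- $(g_2)$ There are $c_1,c_2>0$ such that, for all $x,y,z\in E$,
$$g(x,z)\le g(x,y)+g(y,z)+c_1D(y,x)+c_2D(z,y).$$

**Assumptions on $f$:**

- $(f_1)$ There is $\eta>0$ such that $f(x,y)+f(y,x)\le-\eta\rho(x,y)$ for all $x,y\in E$.
- $(f_2)$ There is $s>0$ such that, for all $x,y,z\in E$,
$$f(x,z)\le f(x,y)+f(y,z)+s\sqrt{D(y,x)D(z,y)}.$$

**Remark 2.4.** Our $(f_2)$ follows from the condition of the same name in [13]. Bound each pairing there by the product of the norms and take $s=\sum_i\overline L_i\hat L_i$. Condition $(f_3)$ of [13] is not needed.

The set $E$ resolves an ambiguity. The hypotheses of [13] are written on $C$, but are applied there at a point $z_k$ that lies in a half-space containing $C$. If the bifunctions and their inequalities are understood on the whole space, take $E=X$. If $g(x,\cdot)$ is understood to be $+\infty$ outside $C$, take $E=C$. We cover both readings.

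## 3. Main results

Throughout this section the assumptions of Section 2 are in force.

**Algorithm A** ([13]).

**Initialization:** Choose $x_0\in C$ and parameters with

$$0<a\le\lambda_k\le b<\min\Big\{\frac1{c_1},\frac1{c_2}\Big\},\qquad \beta_k>0,\quad\beta_k\to0,\quad\sum_k\beta_k=\infty.\tag{3.1}$$

**Iteration:** For $k=0,1,\dots$, compute

$$\begin{aligned}
y_k&=\arg\min\{\lambda_kg(x_k,y)+D(y,x_k):y\in C\},\\
z_k&=\arg\min\{\lambda_kg(y_k,z)+D(z,x_k):z\in T_k\cap E\},\\
x_{k+1}&=\arg\min\{\beta_kf(z_k,t)+D(t,z_k):t\in C\},
\end{aligned}$$

where

$$T_k=\{v\in X:\langle v-y_k,\nabla H(x_k)-\lambda_kw_k-\nabla H(y_k)\rangle\le0\}.$$

Here $w_k$ is a subgradient at $y_k$ of $g(x_k,\cdot)$ on $E$ that realizes the optimality condition for $y_k$, so that $C\subset T_k$.

This choice of $w_k$, and the separation of $\lambda_k$ from the endpoints in (3.1), are the conventions used in the proofs of [13]. The other parameter restrictions of [13] are unnecessary. We omit the stopping rule and consider any infinite sequences that obey the recursion.

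Put $K=1+s^2/\eta^2$ and $\alpha=K/(K-1)>1$. For $p\in C$ define

$$\Phi_p(x)=f(p,x)+\eta D(x,p),\quad x\in C.$$

This function is convex and lower semicontinuous, hence weakly lower semicontinuous.

**Lemma 3.1.** *Let $x,y,z\in E$, $t\in(0,1]$ and $p\in C$. Then:*

(i) $\rho(x,z)\le K\big(D(y,x)+D(y,z)\big)$. *In particular,*

$$\rho(x,z)\le KD(x,z),\qquad \rho(x,z)\le K\big(\rho(x,y)+\rho(y,z)\big).\tag{3.2}$$

(ii) $t^KD(y,x)\le D(x+t(y-x),x)\le t^\alpha D(y,x)$.

(iii) *$\Phi_p$ is bounded below and has bounded sublevel sets.*

*Proof.* (i) Add $(f_2)$ for the triples $(x,z,y)$ and $(z,x,y)$. Then $(f_1)$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}\eta\rho(x,z)&\le s\sqrt{D(z,x)D(y,z)}+s\sqrt{D(x,z)D(y,x)}\\&\le s\sqrt{\rho(x,z)}\sqrt{D(y,z)+D(y,x)}.\end{aligned}$$

(ii) Let $v_t=x+t(y-x)$ and $\varphi(t)=D(v_t,x)$. Then $t\varphi'(t)=\rho(v_t,x)$. By (3.2), this is at most $K\varphi(t)$ and also at most $KD(x,v_t)=K(t\varphi'(t)-\varphi(t))$. Thus $\alpha\varphi\le t\varphi'\le K\varphi$. Hence $t^{-\alpha}\varphi(t)$ is nondecreasing and $t^{-K}\varphi(t)$ is nonincreasing on $(0,1]$.

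(iii) By Lemma 2.1, there is $R>0$ such that $D(v,p)\ge1$ whenever $\|v-p\|=R$. For $x\in C$ with $\|x-p\|\ge R$, part (ii) with $t=R/\|x-p\|$ gives $D(x,p)\ge(\|x-p\|/R)^\alpha$. The continuous convex function $f(p,\cdot)$ has a continuous affine minorant on $C$. Since $\alpha>1$, the claim follows. □

The existence of $x^*$ is taken for granted in [13]. For completeness we include the classical Minty–Fan argument (cf. [5]).

**Lemma 3.2.** *The BEP has exactly one solution $x^*$.*

*Proof.* Suppose that $x\in C$ satisfies $g(y,x)\le0$ for all $y\in C$. With $v_t=x+t(y-x)$, convexity gives $0=g(v_t,v_t)\le t\,g(v_t,y)$. Dividing by $t$ and letting $t\downarrow0$ shows that $x\in S$. Together with $(g_1)$, this gives $S=\bigcap_{y\in C}\{x\in C:g(y,x)\le0\}$, which is closed and convex.

For $y\in S$ let $F(y)=\{x\in S:f(x,y)\ge0\}$. By $(f_1)$, $\Phi_y\le0$ on $F(y)$, so this set is bounded. It is weakly sequentially closed, hence weakly compact by the Eberlein–Šmulian theorem. If $x=\sum t_iy_i$ is a convex combination of points of $S$, then $0=f(x,x)\le\sum t_if(x,y_i)$, so $x$ lies in some $F(y_i)$. Lemma 2.3 now provides a solution. Two solutions $x,x'$ satisfy $\rho(x,x')\le0$ by $(f_1)$, so they coincide. □

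Write $\Phi=\Phi_{x^*}$ and note that $\Phi\ge0$ on $S$. Put $c=\min\{\frac12,1-bc_1,1-bc_2\}>0$ and

$$d_k=D(x^*,x_k),\qquad r_k=D(y_k,x_k)+D(z_k,y_k)+D(x_{k+1},z_k),\qquad \gamma_k=\Phi(x_{k+1})+\frac{c\,r_k}{\beta_k}.$$

**Lemma 3.3.** *For every $k$,*

$$D(x^*,z_k)+cD(y_k,x_k)+cD(z_k,y_k)\le d_k.\tag{3.3}$$

*If $\beta_k\le\eta/s^2$, then also*

$$\Big(1+\frac{\eta\beta_k}2\Big)d_{k+1}\le d_k-\beta_k\gamma_k.\tag{3.4}$$

*Proof.* Apply Lemma 2.2 to $z_k$ with $p=x^*\in T_k\cap E$. Since $g(y_k,x^*)\le0$,

$$\lambda_kg(y_k,z_k)+D(z_k,x_k)+D(x^*,z_k)\le d_k .$$

By (2.1), the inclusion $z_k\in T_k$ and the subgradient inequality,

$$D(z_k,y_k)+D(y_k,x_k)-D(z_k,x_k)\le\lambda_k\langle z_k-y_k,w_k\rangle\le\lambda_k\big(g(x_k,z_k)-g(x_k,y_k)\big).$$

Adding these inequalities and using $(g_2)$ gives (3.3).

Next put $e_k=D(x_{k+1},z_k)$. Lemma 2.2, applied to $x_{k+1}$ with $p=x^*$, gives

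$$d_{k+1}+e_k\le D(x^*,z_k)+\beta_k\big(f(z_k,x^*)-f(z_k,x_{k+1})\big).$$

By $(f_2)$, $(f_1)$ and the arithmetic–geometric mean inequality,

$$\begin{aligned}
f(z_k,x^*)-f(z_k,x_{k+1})&\le f(x_{k+1},x^*)+s\sqrt{e_kd_{k+1}}\\
&\le-\Phi(x_{k+1})-\eta d_{k+1}+\frac\eta2d_{k+1}+\frac{s^2}{2\eta}e_k .
\end{aligned}$$

Since $1-\beta_ks^2/(2\eta)\ge c$, these two estimates and (3.3) yield (3.4). □

**Theorem 3.4.** *Assume the hypotheses of Section 2 and (3.1). Then the sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ of Algorithm A satisfy*

$$\rho(x_k,x^*)+\rho(y_k,x^*)+\rho(z_k,x^*)\to0,\tag{3.5}$$

*and they converge weakly to the unique solution $x^*$ of the BEP. They converge strongly if any one of the following holds:*

(a) *there is $\mu>0$ such that $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in E$;*

(b) *$H$ is totally convex at $x^*$;*

(c) *$E=X$.*

*Proof.* **Step 1: $\liminf\gamma_k\ge0$.** Suppose that $\gamma_k\le-\varepsilon<0$ along a subsequence. All limits in this step are taken along it.

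By Lemma 3.1(iii), the points $x_{k+1}$ are bounded and $c\,r_k\le-\beta_k\inf\Phi\to0$. Passing to a further subsequence, let $x_{k+1}\rightharpoonup u\in C$. Then $\Phi(u)\le-\varepsilon$. We obtain a contradiction by showing that $u\in S$.

By $(f_1)$ and the weak continuity of $f$,

$$\eta\rho(x_{k+1},u)\le-f(x_{k+1},u)-f(u,x_{k+1})\to0.$$

Since $r_k\to0$, (3.2) shows in turn that $\rho(z_k,u)$, $\rho(y_k,u)$ and $\rho(x_k,u)$ tend to $0$. In particular, $x_k\rightharpoonup u$ and $y_k\rightharpoonup u$. For $q\in C$, the minimality of $y_k$ and Lemma 3.1(i) give

$$g(x_k,y_k)\le g(x_k,q)+\frac1aD(q,x_k)\le g(x_k,q)+\frac Ka\big(D(u,q)+D(u,x_k)\big).$$

Pass to the limit and use $D(u,q)\le KD(q,u)$ to get $0\le g(u,q)+(K^2/a)D(q,u)$. For $y\in C$, take $q=u+t(y-u)$. Convexity and Lemma 3.1(ii) give

$$0\le t\,g(u,y)+\frac{K^2}{a}\,t^\alpha D(y,u).$$

Dividing by $t$ and letting $t\downarrow0$ yields $g(u,y)\ge0$. Thus $u\in S$, as required.

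**Step 2: convergence.** Fix $\varepsilon>0$. For all large $k$ we have $\gamma_k\ge-\eta\varepsilon/2$ and $\beta_k\le\eta/s^2$, so (3.4) gives

$$d_{k+1}-\varepsilon\le\frac{d_k-\varepsilon}{1+\eta\beta_k/2}.$$

Since $\prod_k(1+\eta\beta_k/2)=\infty$, it follows that $\limsup d_k\le\varepsilon$. Hence $d_k\to0$. Now (3.3) and (3.2) give (3.5), and weak convergence follows from Lemma 2.1.

It remains to pass from (3.5) to the norm. Under (a), condition $(f_2)$ for the triple $(x^*,v,x^*)$ gives $\mu\|v-x^*\|^2\le s\rho(v,x^*)$ for $v\in E$. Under (b), the conclusion is immediate. Under (c), take $R$ as in the proof of Lemma 3.1(iii), with $p=x^*$. The lower bound in Lemma 3.1(ii) gives $D(v,x^*)\ge(\|v-x^*\|/R)^K$ for $\|v-x^*\|\le R$, so (b) holds. □

**Remark 3.5.** Theorem 3.4 contains [13, Theorem 3.7]. Condition (a) is strong monotonicity as defined in (A6) of [13], and strong monotonicity of $f$ is assumed at the start of Section 3 there. If that assumption is instead read as a restatement of $(f_1)$, then (c) covers the case $E=X$ with no further condition on $H$. For $E=C$, condition (b) is implied by the sequential consistency of $H$, which is used in [13, Lemma 3.6]. Section 5 shows that in this last reading some such condition is indispensable.

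Step 1 uses the fact that weak continuity of $f$ and $(f_1)$ turn weak convergence in $C$ into convergence in $\rho$. Under (a) or (c), closed bounded subsets of $C$ are therefore compact. This restriction is already implicit in the hypotheses of [13].

## 4. Applications

Let $X$ be reflexive, smooth and strictly convex. Then $H=\frac12\|\cdot\|^2$ is Legendre [4], and its gradient is the normalized duality mapping $J$. For a nonempty closed convex set $M$, let $\Pi_M(x)$ be the minimizer of $D(\cdot,x)$ over $M$. Given $A,B:X\to X^*$, put

$$f(x,y)=\langle y-x,Ax\rangle,\qquad g(x,y)=\langle y-x,Bx\rangle .$$

The BEP is then the variational inequality for $A$ over the solution set of the variational inequality for $B$ on $C$.

**Corollary 4.1.** *Suppose that these bifunctions satisfy the hypotheses of Section 2 with $E=X$, and that (3.1) holds. For $x_0\in C$, define*

$$\begin{cases}
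y_k=\Pi_CJ^{-1}(Jx_k-\lambda_kBx_k),\\
T_k=\{v\in X:\langle v-y_k,Jx_k-\lambda_kBx_k-Jy_k\rangle\le0\},\\
z_k=\Pi_{T_k}J^{-1}(Jx_k-\lambda_kBy_k),\\
x_{k+1}=\Pi_CJ^{-1}(Jz_k-\beta_kAz_k).
\end{cases}$$

*Then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge strongly to the unique solution of the bilevel variational inequality.*

*Proof.* For $\xi\in X^*$, the functions $\langle\cdot,\xi\rangle+D(\cdot,x)$ and $D(\cdot,J^{-1}(Jx-\xi))$ differ by a constant. The scheme is therefore Algorithm A with $w_k=Bx_k$, and Theorem 3.4(c) applies. □

## 5. An example

The following example shows that conditions (a)–(c) cannot all be omitted. It is not used in the proof above.

**Example 5.1.** Let $X=\ell^2$, with coordinates $x(0),x(1),\dots$, and let $E=C$ be the closed unit ball. Let $V$ be the right shift and $W=\operatorname{diag}(4^{-n})$, and put $|x|=\|Wx\|$. Then $|Vx|=|x|/4$. With $G=I-2V$, define

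$$H(x)=\tfrac12|x|^2+\tfrac12\operatorname{dist}(x,C)^2,\qquad g=0,\qquad f(x,y)=\langle WGx,W(y-x)\rangle .$$

The function $H$ is differentiable, strictly convex and supercoercive, hence Legendre. On $C$ we have $D(y,x)=\frac12|y-x|^2$. The bifunction $f$ is weakly continuous because $W$ is compact. It satisfies $(f_1)$ with $\eta=\frac12$. It satisfies $(f_2)$ with $s=3$, since

$$f(x,y)+f(y,z)-f(x,z)=\langle WG(x-y),Wy-Wz\rangle .$$

This identity also gives $(f_2)$ in the form used in [13], and $(f_3)$ of [13] follows from $|f(x,y)|\le|Gx|\,|y-x|$. Here $S=C$ and $x^*=0$.

Take $c_1=c_2=1$, $\lambda_k=\frac12$, $\beta_k=1/(k+20)$, $w_k=0$ and $x_0\in C\setminus\{0\}$. Then $y_k=z_k=x_k$, and $x_{k+1}$ is the point of $C$ nearest in the norm $|\cdot|$ to

$$v_k=(1-\beta_k)x_k+2\beta_kVx_k .$$

Thus $x_{k+1}=v_k$ whenever $\|x_{k+1}\|<1$. Inspecting the first nonzero coordinate shows that $x_k\ne0$ implies $v_k\ne0$. Hence no $x_k$ vanishes.

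Suppose that $\|x_k\|\to0$. Then $x_{k+1}=v_k$ for all $k\ge N$, for some $N$. A nonzero power series cannot vanish on an interval, so there is $r\in(\frac12,1)$ for which the continuous functional $\ell(x)=\sum_nr^nx(n)$ satisfies $\ell(x_N)\ne0$. But

$$\ell(x_{k+1})=\big(1+\beta_k(2r-1)\big)\ell(x_k),\quad k\ge N,$$

so $\ell(x_k)$ does not tend to $0$, a contradiction. The iterates therefore converge to $x^*$ weakly, by Theorem 3.4, but not strongly.

## References

[1] P.N. Anh and H.A. Le Thi, *New subgradient extragradient methods for solving monotone bilevel equilibrium problems,* Optimization (2019), doi:10.1080/02331934.2019.1656204.

[2] A. Balhag, Z. Mazgouri and M. Théra, *Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems,* arXiv:2210.10714.

[3] P. Barros, R. Behling, V. Guigues and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds,* arXiv:2601.14451.

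[4] H.H. Bauschke, J.M. Borwein and P.L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces,* Commun. Contemp. Math., **3** (2001), 615–647.

[5] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems,* Math. Student, **63** (1994), 123–145.

[6] O.A. Boikanyo, *A strongly convergent algorithm for the split common fixed point problem,* Appl. Math. Comput., **265** (2015), 844–853.

[7] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space,* J. Optim. Theory Appl., **148** (2011), 318–335.

[8] O. Chadli, Z. Chbani and H. Riahi, *Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities,* J. Optim. Theory Appl., **105** (2000), 299–323.

[9] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions,* SIAM J. Optim., **3** (1993), 538–543.

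[10] K. Fan, *A generalization of Tychonoff's fixed point theorem,* Math. Ann., **142** (1961), 305–310.

[11] L. Forzani and D. Maldonado, *Properties of the solutions to the Monge–Ampère equation,* Nonlinear Anal., **57** (2004), 815–829.

[12] S. Kindermann, *A note on the approximate symmetry of Bregman distances,* J. Convex Anal., **26** (2019), 991–999.

[13] R. Lotfikar, G. Zamani Eskandani and J.K. Kim, *The subgradient extragradient method for solving monotone bilevel equilibrium problems using Bregman distance,* Nonlinear Funct. Anal. Appl., **28**(2) (2023), 337–363.

[14] P.E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems,* SIAM J. Control Optim., **47** (2008), 1499–1515.

[15] A. Moudafi, *Proximal methods for a class of bilevel monotone equilibrium problems,* J. Global Optim., **47** (2010), 287–292.

[16] T.D. Quoc, L.D. Muu and V.H. Nguyen, *Extragradient algorithms extended to equilibrium problems,* Optimization, **57** (2008), 749–776.

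[17] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces,* Nonlinear Anal., **75** (2012), 742–750.

[18] H.K. Xu, *Iterative algorithms for nonlinear operators,* J. London Math. Soc., **66** (2002), 240–256.

[19] Y. Yao, Y.-C. Liou and M. Postolache, *Self-adaptive algorithms for the split problem of the demicontractive operators,* Optimization, **67** (2018), 1309–1319.
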